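# Hindsight and Ordinary Episodes Trade Off Along a Staircase in POMDPs with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

POMDPs become learnable when the latent states are revealed after every training episode. When they are never revealed, learning can take a number of episodes exponential in the horizon. State measurements are often the expensive part of training, so we determine what happens between these extremes. Suppose there are $A$ actions, finitely many reachable latent states, and an arbitrarily large observation space. For each $k\ge1$, about $A\epsilon^{-2/(k+1)}$ hindsight episodes and $A^k/\epsilon^2$ ordinary episodes yield an $\epsilon$-optimal policy. With substantially less hindsight, $A^{k+1}/\epsilon^2$ ordinary episodes are necessary. For infinite latent spaces with low-rank transitions, the thresholds are the same and $A^k$ becomes $A^{2k}$, again with a matching lower bound. No observability condition is used. The main tool is a linear off-policy estimator whose bias is the $(k+1)$-st power of the error of a reference model.

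## 1 Introduction

Learning in a partially observable Markov decision process (POMDP) is hard because the effects of a long action sequence can stay invisible until its end. Lee et al. (2023) observed that many applications reveal the latent states after each training episode. They formalized this as a Hindsight Observable Markov Decision Process (HOMDP) and proved polynomial sample complexity for finite and for low-rank latent dynamics.

Their learner receives the latent states in every episode. In practice a robot may spend a few hours under motion capture and months with only its camera. Most of its data then come from an ordinary POMDP, and on their own such data can be almost useless. We ask how much hindsight is needed, and at what rate ordinary episodes can replace it.

The answer is a staircase. Scarce hindsight replaces the horizon $H$ in the worst-case complexity $A^H$ by a smaller integer, which is determined by the hindsight budget. The table gives the optimal number of ordinary episodes. It treats the horizon (taken long enough), the latent dimension and the reachability as constants, and omits logarithms. The first row is the guarantee of Lee et al. (2023).

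| Hindsight episodes | Finite latent space | Low-rank latent space |
|---|---|---|
| above $A/\epsilon^{2}$ | $0$ | $0$ |
| $A/\epsilon$ to $A/\epsilon^{2}$ | $A/\epsilon^2$ | $A^2/\epsilon^2$ |
| $A/\epsilon^{2/3}$ to $A/\epsilon$ | $A^2/\epsilon^2$ | $A^4/\epsilon^2$ |
| $A/\epsilon^{2/(k+1)}$ to $A/\epsilon^{2/k}$ | $A^k/\epsilon^2$ | $A^{2k}/\epsilon^2$ |

**Our contributions.**

1. We give an algorithm, HOC, that attains every step of the staircase for finitely many latent states. Its bounds do not depend on the number of observations (Theorem 4.2).
2. We prove a lower bound for every step. It matches the height and location of the step in $A$, $\epsilon$ and the reachability parameter (Theorem 5.1).
3. We prove matching bounds for low-rank latent transitions with unknown features. Here the exponent of $A$ exactly doubles (Theorem 6.1).
4. We show that an inaccurate low-rank simulator can replace hindsight. The real system needs no model class and need not have low rank, and the final error can be far below the simulator's error (Theorem 6.2).

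## 2 Related Work

Without structure, importance sampling over action sequences costs about $A^H$ episodes (Kearns et al., 1999), and combination locks show that this cannot be avoided (Krishnamurthy et al., 2016). Observability conditions remove this obstacle by restricting the emissions (Liu et al., 2022; Golowich et al., 2022). We impose no such condition.

The closest work is Lee et al. (2023). Later papers vary the side information or its use. Guo et al. (2024) reveal extra observations, Cai et al. (2024) analyze distillation and asymmetric actor-critic methods, and Amortila et al. (2024) reduce decodable problems to their latent MDPs. These analyses have the side information available in every episode. For sim-to-real transfer, Wagenmaker et al. (2024) use a simulator to learn exploration policies for a fully observed MDP, and Hu et al. (2022) treat linear-Gaussian systems.

Our estimator is related to doubly robust evaluation (Jiang and Li, 2016) and to higher-order influence functions (Robins et al., 2008), whose bias is a product of estimation errors. Off-policy evaluation in POMDPs typically relies on mixing (Hu and Wager, 2021) or on revealing conditions (Zhang and Jiang, 2025). Kwon et al. (2024) explore latent MDPs with policies joined from a few segments, as our second phase does.

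We borrow several tools. The first phase uses the likelihood version spaces and one-step uniform exploration of Lee et al. (2023) and Agarwal et al. (2020). Our projections use barycentric spanners (Awerbuch and Kleinberg, 2008). Their first-order telescoping was suggested by the tangent-space projector for tensor trains (Lubich et al., 2015). Replacing part of a process by a signed combination of experiments resembles circuit cutting (Peng et al., 2020).

## 3 HOMDPs with a Hindsight Budget

### 3.1 Preliminaries

A model $M=(T,O)$ has countable latent spaces $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_H$, a countable observation space, and $A\ge2$ actions. At step $h\in[H]$ the policy chooses $a_h$ from the earlier actions and observations. The environment draws $x_h\sim T_h(\cdot|x_{h-1},a_h)$ and emits $y_h\sim O_h(\cdot|x_h)$. The action $a_1$ is a fixed dummy, so $T_1$ is the initial distribution. We write
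$$K_h(x',y|x,a)=T_h(x'|x,a)\,O_h(y|x').$$

The observed trajectory is $\tau=(a_1,y_1,\dots,a_H,y_H)$. The return $R(\tau)\in[0,1]$ is a known function, and $v(\pi)=\mathbb E_\pi R(\tau)$ is the value in the true model $M_\star$.

A model has *$d$ states* if $|\mathcal X_h|\le d$ for all $h$. It has *rank $d$* if, for each $h$, the distributions $T_h(\cdot|x,a)$ span a space of dimension at most $d$. We set $w=1$ in the first setting and $w=2$ in the second.

Let $\mathbb P^\pi_M$ be the law of $(x_{1:H},\tau)$, and define
$$\operatorname{hel}(p,q)=\|\sqrt p-\sqrt q\|_2,\qquad \operatorname{dist}(M,M')=\sup_\pi\operatorname{hel}(\mathbb P^\pi_M,\mathbb P^\pi_{M'}).$$

### 3.2 Budgeted hindsight observability

The learner knows a finite class $\mathcal M\ni M_\star$, such as the product of a transition class and an emission class. It runs at most $L$ *hindsight episodes*, which reveal $x_{1:H}$ when they end, and at most $N$ *ordinary episodes*, which reveal only $\tau$. It must then output an $\epsilon$-optimal history-dependent policy. Let $\Pi$ contain one optimal policy for each model in $\mathcal M$, and let $\iota=\log(4H|\mathcal M|/\delta)$.

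The trade-off depends on how hard the latent states are to reach.

**Definition 3.1.** Let $\eta\in(0,1]$. A model is *$\eta$-reachable* if for all $h,x,a$ there is a policy $\pi$ with $T_h(x'|x,a)\le\eta^{-1}\,\mathbb P^\pi_M(x_h=x')$ for all $x'$.

This holds if each $x'$ can be visited with probability at least $\eta$: mix the corresponding policies with weights $T_h(x'|x,a)$. So every model with finitely many states is $\eta$-reachable for some $\eta>0$ once unreachable states are deleted. The thresholds of the staircase are
$$L_k=\frac A\eta\Big(\frac\eta\epsilon\Big)^{2/(k+1)}.$$
Note that $L_1=A/\epsilon$ does not involve $\eta$.

**Example 1 (Latent rewards).** Lee et al. (2023) use rewards $r(x,a)\in[0,1]$. If each reward is announced when it is incurred, the learner can flip a coin of mean $1/4+r/2$ and append it to the next state and observation. This at most doubles $d$ and divides $\eta$ by at most $3$. The expected average of the coins is an affine function of the original value, so our results apply.

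### 3.3 Comparison with hardness of learning in POMDPs

Reachability alone does not help, since a deterministic combination lock is $1$-reachable. Planning in a model fitted to the hindsight episodes does not suffice either, since its error is of order $L^{-1/2}$. When $L\ll1/\epsilon^2$, ordinary episodes must supply the remaining accuracy, although they may not identify the model.

## 4 Learning with Finitely Many Latent States

### 4.1 The HOC algorithm

Hindsight with Ordinary Corrections (HOC) first uses hindsight to find a coarse reference model $\hat M$. It then uses $\hat M$ to design one batch of ordinary episodes.

Let $P(\tau)$ be the true probability of $y_{1:H}$ when $a_{1:H}$ is played, and let $\pi(\tau)$ be the product of the action probabilities of $\pi$. Then $v(\pi)=\langle\pi R,P\rangle$. For an interval of steps $I=(s,t]$, define
$$B_I(x_s,\tau_I,x_t)=\sum_{x_{s+1:t-1}}\ \prod_{h\in I}K_h(x_h,y_h|x_{h-1},a_h),$$
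and let $\hat B_I$ be the same quantity in $\hat M$.

The functions $\hat B_I(x,\cdot,x')$ span a space of dimension at most $d^2$, however many observations there are. Appendix A constructs a well-conditioned projection $Q_I$ onto this space. It acts only on the steps in $I$, and $Q_\emptyset=\mathrm{Id}$. Define
$$D_{(s,t]}=Q_{(s,t-1]}-Q_{(s,t]},\qquad S_k=\sum_{m=0}^k\ \sum_{0=t_0<t_1<\dots<t_m\le H}D_{(t_0,t_1]}\cdots D_{(t_{m-1},t_m]}\,Q_{(t_m,H]}.$$
HOC estimates $\langle\pi R,S_kP\rangle$ in place of $v(\pi)$. The next lemma shows that ordinary episodes suffice for this.

**Lemma 4.1 (Design).** *Let $1\le k\le H$ and $G_k=d^2(2ed^2H/k)^k$. From $\hat M$ and $k$ one can construct policies $\sigma_1,\dots,\sigma_G$, with $G\le G_k$, and for each $\pi$ functions $f_1^\pi,\dots,f_G^\pi$, such that for every true model*
$$\langle\pi R,S_kP\rangle=\sum_{j}\langle f^\pi_j,P\rangle,\qquad |f_j^\pi|\le A^{wk}\sigma_j,\qquad\langle|f_j^\pi|,P\rangle\le1.$$

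> **Algorithm 1: HOC.** Input: $\mathcal M$, $\Pi$, order $k$, tolerance $\kappa\le1$, sample size $N$.
>
> *// Hindsight phase*
>
> 1. Set $\theta=\kappa^2/(4H^2)$, $\beta=2\log(2H|\mathcal M|/\delta)$, $n=\lceil4A\beta/\theta\rceil$ and $\mathcal V=\mathcal M$.
> 2. While some $\pi$ and $M,M'\in\mathcal V$ have $\operatorname{hel}(\mathbb P^\pi_M,\mathbb P^\pi_{M'})>\kappa$, for at most $5dH\log(4d/\theta)$ rounds:
>    - For each $h$, run $n$ hindsight episodes of $\pi$ with $a_h$ drawn uniformly. Add each $(x_{h-1},a_h,x_h,y_h)$ to a dataset $\mathcal D_h$.
>    - Let $\ell_h(M)=\sum_{\mathcal D_h}\log K_h^M(x_h,y_h|x_{h-1},a_h)$. Remove $M$ from $\mathcal V$ if $\ell_h(M)<\max_{\mathcal M}\ell_h-\beta$ for some $h$.
> 3. Choose any $\hat M\in\mathcal V$.
>
> *// Ordinary phase*
>
> 4. Repeat $N$ times: draw $j\in[G]$ uniformly, run $\sigma_j$, and record $(j,\tau)$.
> 5. Return the $\pi\in\Pi$ with the largest sample mean of $Gf^\pi_j(\tau)/\sigma_j(\tau)$.

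### 4.2 Sample complexity bounds

**Theorem 4.2.** *Let $\epsilon,\delta\in(0,1)$ and $1\le k\le H$. Suppose that all models in $\mathcal M$ have $d$ states and, if $k\ge2$, are $\eta$-reachable. With suitable $\kappa$ and $N$, HOC returns an $\epsilon$-optimal policy with probability at least $1-\delta$ using*
$$L=\widetilde O\big(d^5H^6\iota\cdot L_k\big)\qquad\text{and}\qquad N=O\Big(G_k^2\,\iota\cdot\frac{A^k}{\epsilon^2}\Big).$$

The proof is in Appendix B. We note three consequences.

- **Rich observations.** The emissions enter only through $\log|\mathcal M|$. The class needs no smooth parametrization, and $\log|\mathcal M|$ is not raised to the power $k$.
- **One batch.** The ordinary episodes are collected non-adaptively, and neither phase uses the reward to collect data.
- **A budget independent of accuracy.** Under reachability, for any $\alpha\in(0,1]$, a single run of $\widetilde O\big((AdH)^{O(1/\alpha)}\iota/\eta\big)$ hindsight episodes serves every $\epsilon$. After it, $\operatorname{poly}(A,d,H)\,\iota/\epsilon^{2+\alpha}$ ordinary episodes suffice (Appendix B.4).

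**Proof intuition.** Scan the episode from left to right. We compress a stretch of steps with $Q$, and $D_{(s,t]}$ records what is lost by extending the compression to step $t$. After a factor $D$, the scan restarts. Each $D$ leaves one action uncompressed, which costs a factor $A$ in variance. Each $D$ also annihilates the reference model on its interval, so it sees only the model error there. Stopping after $k$ restarts gives variance of order $A^k$ and a bias that is a product of $k+1$ errors.

## 5 Limits of Learning with Scarce Hindsight

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $k\ge0$, $H\ge k+2$, $\eta\le1/5$ and $\epsilon\le\eta/12$. There is a class of $A^{k+1}$ models, each $\eta$-reachable with three states, on which any learner that is $\epsilon$-optimal with probability at least $3/4$ needs*
$$L\ge\frac{c\,L_k}{(k+1)^2}\qquad\text{or}\qquad N\ge\frac{c\,A^{k+1}}{\epsilon^2}.$$
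*This holds even if the learner chooses which episodes to reveal after seeing their observations.*

The proof is in Appendix C. For $L_k\ll L\ll L_{k-1}$, the two theorems show that the optimal $N$ is $A^k/\epsilon^2$, up to logarithms and factors depending on $d,H,k$. The case $k=0$, $\eta=1/5$ extends the first step up to $L\asymp A/\epsilon^2$.

**Reachability is necessary for the higher steps.** For $\epsilon\le1/60$, take $\eta=12\epsilon$ and $k=H-2$. With fewer than $cA/(12H^2\epsilon)$ hindsight episodes, $cA^{H-1}/\epsilon^2$ ordinary episodes are needed.

**The factor $G_k$ has the right form.** If $d\ge5$ and $H>1+(k+1)\log_2d$, a class with $d$ states raises the bound on $N$ to $c\,(AdH/(k+1))^{\Omega(k+1)}/\epsilon^2$ (Appendix C.3).

**Intuition for the construction.** A hidden sign passes through $k+1$ gates. The correct action at a gate preserves a correlation $\zeta$, and every other action erases the sign. Hindsight tests each gate separately, at a cost of about $A/(\eta\zeta^2)$. An ordinary episode is informative only if all gates are passed, and its signal is then of order $\eta\zeta^{k+1}$. Setting this signal to $\epsilon$ makes the hindsight cost $L_k$.

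## 6 Generalization to Large Latent Spaces

### 6.1 Low-rank latent transitions

Suppose now that the latent spaces may be infinite and that the models have rank $d$, with features that can differ between models. The functions $\hat B_I(x,\cdot,x')$ may then span an infinite-dimensional space. Fixing the first action and last observation of $I$ brings the dimension back to $d^2$. We let $Q_I$ act only on the remaining coordinates and leave HOC otherwise unchanged. Each restart now exposes two actions, and this cost is unavoidable.

**Theorem 6.1.** *For models of rank $d$, Theorem 4.2 holds with $A^{2k}$ in place of $A^k$. For $H\ge2k+3$, Theorem 5.1 holds for a class of rank-three models with $A^{2(k+1)}$ in place of $A^{k+1}$.*

### 6.2 An inaccurate simulator in place of hindsight

The ordinary phase never uses realizability, so it also applies when $\hat M$ is given.

**Theorem 6.2.** *Let $\hat M$ be a known model with $d$ states ($w=1$) or rank $d$ ($w=2$). Let $M_\star$ be any model on the same spaces with $\|K_h(\cdot|x,a)-\hat K_h(\cdot|x,a)\|_1\le\gamma$ for all $h,x,a$. Let $\Pi$ be any finite policy class and $1\le k\le H$. If $(2d^2H^2\gamma)^{k+1}\le\epsilon/4$, then*
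$$N=O\big(G_k^2A^{wk}\log(4|\Pi|/\delta)/\epsilon^2\big)$$
*ordinary episodes yield $\hat\pi\in\Pi$ with $v(\hat\pi)\ge\max_\Pi v-\epsilon$ with probability at least $1-\delta$.*

*Conversely, if $\gamma^{k+1}\ge30\epsilon$, $\epsilon\le1/60$ and $H>w(k+1)$, there are such problems with $d=3$ and $|\Pi|=A^{w(k+1)}$ that require $cA^{w(k+1)}/\epsilon^2$ ordinary episodes for success probability $3/4$.*

The tolerated simulator error depends only on $d$, $H$, $k$ and $\epsilon$. It does not shrink with the number of states, actions, observations or unknown parameters of the real system.

## 7 Discussion

We determined the trade-off between hindsight and ordinary episodes for both kinds of latent dynamics studied by Lee et al. (2023). Hindsight is needed only to locate the model roughly. How well it does so determines how many actions must be explored jointly afterwards.

The bounds match in $A$, $\epsilon$ and $\eta$ up to logarithms. The locations of the steps are determined only up to a factor polynomial in $d$, $H$ and $\log|\mathcal M|$, and the best exponents of $d$ and $H$ remain open. HOC is not computationally efficient. It would also be interesting to remove the model class from the hindsight phase.

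## Appendix A: Tests and Projections

### A.1 Tests

A *string* is a subsequence of the coordinates $(a_1,y_1,\dots,a_H,y_H)$, and a *window* is a contiguous part of a string. For a function $f$ on a string, define $\|f\|_*$ by starting from $|f|$ and eliminating coordinates from last to first. We sum over each action and take a supremum over each observation. On the full string,
$$\|f\|_*=\sum_{a_1}\sup_{y_1}\cdots\sum_{a_H}\sup_{y_H}|f(\tau)|.$$
Call $f$ a *test* if $\|f\|_*\le1$.

A policy $\sigma$ on a string chooses each action from the earlier coordinates of that string. We identify it with the product of its action probabilities. Then **$f$ is a test if and only if $|f|\le\sigma$ for some policy $\sigma$.** One direction holds because $\|\sigma\|_*=1$. For the other, let $F_i$ be the function left after eliminating all coordinates beyond the $i$th. At an action coordinate, play according to $F_i/F_{i-1}$, or arbitrarily if $F_{i-1}=0$. At an observation coordinate, $F_i\le F_{i-1}$. Multiplying gives $|f|\le F_0\sigma\le\sigma$.

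For summable $u$, define
$$\|u\|=\sup_{f\text{ test}}\langle f,u\rangle=\sup_\sigma\langle\sigma,|u|\rangle.$$
In particular, $\pi R$ is a test and $\|P\|=1$.

**Lemma A.1 (Auerbach basis).** *An $r$-dimensional space $U$ of summable functions on a string has a basis $u_1,\dots,u_r$ and tests $g_1,\dots,g_r$ with $\|u_j\|\le1$ and $\langle g_i,u_j\rangle=\mathbf 1\{i=j\}$.*

*Proof.* Fix a basis $e_1,\dots,e_r$. The tests form a compact set under pointwise convergence, and $g\mapsto\langle g,e_j\rangle$ is continuous on it by dominated convergence. Choose tests maximizing $|\det(\langle g_i,e_j\rangle)|$. The maximum is positive because indicators of single points are tests. Let $(u_j)$ be the basis dual to $(g_i)$. Replacing $g_j$ by a test $f$ multiplies the determinant by $\langle f,u_j\rangle$. Hence $\|u_j\|\le1$. ∎

**Lemma A.2 (Substitution).** *Write a string as $(z,\omega,z')$, where $\omega$ is a window. Let $f$ be a test on the string, $g$ a test on the window, and $u$ a function on the window with $\|u\|\le1$. Then both*
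$$\tilde f(z,z')=\sum_\omega u(\omega)f(z,\omega,z')\qquad\text{and}\qquad g(\omega)\tilde f(z,z')$$
*are tests on their respective strings.*

*Proof.* For fixed $z$, the triangle inequality and the definition of $\|u\|$ give
$$\|\tilde f(z,\cdot)\|_*\le\sum_\omega|u(\omega)|\,\|f(z,\omega,\cdot)\|_*\le\|f(z,\cdot,\cdot)\|_*.$$
Eliminating $z$ gives $\|\tilde f\|_*\le1$. By homogeneity, $\|g\tilde f\|_*=\|g\|_*\|\tilde f\|_*\le1$. ∎

### A.2 The projections

For a nonempty interval $I=(s,t]$, define the window
$$W_I=\begin{cases}(a_{s+1},y_{s+1},\dots,a_t,y_t)&w=1,\\ (y_{s+1},a_{s+2},\dots,y_{t-1},a_t)&w=2.\end{cases}$$
If $I$ is empty, or if $w=2$ and $|I|=1$, the window is empty and we set $Q_I=\mathrm{Id}$.

Otherwise let $U_I$ be the span of the functions on $W_I$ obtained from $\hat B_I(x,\cdot,x')$ by fixing $x$, $x'$ and any coordinates outside $W_I$. We claim that $\dim U_I\le d^2$. For $w=1$, there are at most $d^2$ pairs $(x,x')$.

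For $w=2$, write $\hat T_h(x'|x,a)=\sum_{i\le d}\phi_{h,i}(x,a)\psi_{h,i}(x')$, choosing the basis $\psi_{h,i}$ among the transition distributions. The coefficients $\phi_{h,i}$ are bounded because coordinate functionals on a finite-dimensional space are bounded. Expanding the first and last transitions of $I$ gives
$$\hat B_I(x,\tau_I,x')=\sum_{i,j\le d}\phi_{s+1,i}(x,a_{s+1})\,\Gamma_{ij}(\tau_{W_I})\,\psi_{t,j}(x')\hat O_t(y_t|x')$$
for some functions $\Gamma_{ij}$. This proves the claim.

Apply Lemma A.1 to $U_I$ and define
$$Q_Iu=\sum_j\langle g_{I,j},u\rangle\,u_{I,j},$$
acting as the identity on coordinates outside $W_I$. This operator is bounded on $\ell_1$ and has two properties.

First, by Lemma A.2, its adjoint maps a test to a sum of at most $d^2$ tests. Therefore
$$\|D_I^*f\|_*\le2d^2\|f\|_*.\tag{1}$$

Second, $Q_{(s,t]}$ fixes $\hat B_{(s,t]}(x,\cdot,x')$. So does $Q_{(s,t-1]}$. This is trivial when $t=s+1$, and otherwise follows from
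$$\hat B_{(s,t]}(x,\cdot,x')=\sum_{x''}\hat B_{(s,t-1]}(x,\cdot,x'')\,\hat K_t(x',y_t|x'',a_t).$$
Therefore
$$D_I\hat B_I(x,\cdot,x')=0\quad\text{for all }x,x'.\tag{2}$$

## Appendix B: Proofs of the Upper Bounds

We treat $w=1$ and $w=2$ together.

### B.1 Proof of Lemma 4.1

Expand every factor $D$ in $S_k$. The term indexed by $t_1<\dots<t_m$ becomes $2^m$ signed products $Q_{J_1}\cdots Q_{J_{m+1}}$. For $i\le m$, the interval $J_i$ is $(t_{i-1},t_i]$ or $(t_{i-1},t_i-1]$, and $J_{m+1}=(t_m,H]$. The windows of these intervals are disjoint.

When $w=1$, only the actions $a_{t_1},\dots,a_{t_m}$ can lie outside the windows. When $w=2$, so can $a_{t_1+1},\dots,a_{t_m+1}$ and the dummy $a_1$. In both cases at most $wk$ non-dummy actions lie outside.

Apply the adjoint of such a product to $\pi R$, using Lemma A.2 for one window at a time. The result is a sum of at most $d^{2(m+1)}$ tests of the form
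$$\pm\tilde f(\tau_{\rm outside})\prod_ig_{J_i,j_i}(\tau_{W_{J_i}}),$$
where $\tilde f$ is a test and empty windows are omitted. These tests are the $f_j^\pi$, so $\langle|f_j^\pi|,P\rangle\le1$.

Let $\sigma_j$ follow a policy dominating $|g_{J_i,j_i}|$ inside each window and play uniformly elsewhere. It does not depend on $\pi$ or $R$. Since $|\tilde f|\le1$, we have $|f_j^\pi|\le A^{wk}\sigma_j$. The number of terms is at most
$$\sum_{m\le k}\binom Hm2^md^{2(m+1)}\le d^2(2d^2)^k(eH/k)^k=G_k.\qquad∎$$

### B.2 The bias

**Lemma B.1.** *Let $k\ge1$ and $\operatorname{bias}_k=\sup_\pi|v(\pi)-\langle\pi R,S_kP\rangle|$.*

*(a) If all one-step kernels of $M_\star$ and $\hat M$ are within $\gamma$ in $\ell_1$, then $\operatorname{bias}_k\le(2d^2H^2\gamma)^{k+1}$.*

*(b) If $\operatorname{dist}(M_\star,\hat M)\le\kappa$ and both models are $\eta$-reachable, then*
$$\operatorname{bias}_k\le\eta\,\big(8d^2H\kappa/\sqrt\eta\big)^{k+1}.$$
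*For $k=1$, the parameter $\eta$ cancels and reachability is not needed.*

*Proof.* **Step 1: the remainder.** For each $s\in\{0,\dots,H\}$, telescoping gives
$$\mathrm{Id}=Q_{(s,H]}+\sum_{t=s+1}^HD_{(s,t]}.$$
Start from this identity with $s=0$. Multiply each term ending in $D_{(\cdot,t]}$ by the identity with $s=t$, and repeat. With $m=k+1$ and $I_i=(t_{i-1},t_i]$, we obtain
$$\mathrm{Id}-S_k=\sum_{0=t_0<t_1<\dots<t_m\le H}D_{I_1}\cdots D_{I_m}.\tag{3}$$
The sum has at most $H^m$ terms. Fix one of them.

**Step 2: each factor sees only model error.** By the Markov property,
$$P(\tau)=\sum_{x_{t_1},\dots,x_{t_m}}\ \prod_{i=1}^mB_{I_i}(x_{t_{i-1}},\tau_{I_i},x_{t_i})\cdot P(\tau_{(t_m,H]}\mid x_{t_m}).$$
Let $\Delta$ be this expression with each $B_{I_i}$ replaced by $B_{I_i}-\hat B_{I_i}$. Both sums converge absolutely in $\ell_1$. The operator $D_{I_i}$ acts only on the $i$th factor, so (2) gives $D_{I_1}\cdots D_{I_m}P=D_{I_1}\cdots D_{I_m}\Delta$. By (1),
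$$|\langle\pi R,D_{I_1}\cdots D_{I_m}P\rangle|\le(2d^2)^m\|\Delta\|.\tag{4}$$

To bound $\|\Delta\|$, fix a policy $\sigma$. Let $p_i$ and $\hat p_i$ be the conditional laws of the actions, states and observations in block $I_i$, given all earlier ones, under $\sigma$ in the two models. The steps after $t_m$ sum to one, so
$$\langle\sigma,|\Delta|\rangle\le\sum_{\text{blocks }1,\dots,m}\ \prod_{i=1}^m|p_i-\hat p_i|.\tag{5}$$

For (a), changing one step at a time gives $\|p_i-\hat p_i\|_1\le H\gamma$ for every past. Summing (5) from the last block backwards gives $\|\Delta\|\le(H\gamma)^m$. Together with (3) and (4), this proves (a).

**Step 3: products of average errors.** For (b), let $\bar{\mathbb E}$ refer to the process that draws block $i$ from $\bar p_i=(p_i+\hat p_i)/2$. Let $\mathcal F_i$ be generated by its first $i$ blocks. Put
$$Z_i=|p_i-\hat p_i|/\bar p_i,\qquad e_i=\operatorname{hel}^2(p_i,\hat p_i).$$
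The right side of (5) equals $\bar{\mathbb E}\prod_iZ_i$. Since $(\sqrt{p_i}+\sqrt{\hat p_i})^2\le4\bar p_i$, we have $\bar{\mathbb E}[Z_i^2|\mathcal F_{i-1}]\le4e_i$.

For every policy, with $e_i$ defined from that policy,
$$\mathbb E_M\,e_i\le4\kappa^2\qquad\text{for }M\in\{M_\star,\hat M\}.\tag{6}$$
To see this, let $q$ and $\hat q$ be the two laws of the past. Then
$$(\mathbb E_q\,e_i)^{1/2}=\operatorname{hel}(qp_i,q\hat p_i)\le\operatorname{hel}(qp_i,\hat q\hat p_i)+\operatorname{hel}(\hat q,q)\le2\kappa,$$
and the argument for $\hat q$ is symmetric. The first block is an equal mixture of the two models, so (6) gives
$$\bar{\mathbb E}Z_1^2\le16\kappa^2,\qquad\bar{\mathbb E}Z_2^2\le16\kappa^2.$$

Now let $i\ge3$ and $t=t_{i-2}$. Condition on $\mathcal F_{i-2}$, on the model $M\in\{M_\star,\hat M\}$ that generates block $i-1$, and on $a_{t+1}$. The conditional mean of $e_i$ is
$$\sum_xT^M_{t+1}(x|x_t,a_{t+1})\,\Phi(x),$$
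where $\Phi(x)\ge0$ is its mean given also $x_{t+1}=x$. Let $\pi'$ be the policy that Definition 3.1 provides for this transition of $M$.

Define a policy $\sigma'$ as follows. It chooses the first $t+1$ actions by $\pi'$. It then follows $\sigma$, with the conditioned history through $a_{t+1}$ substituted for the actual one. Under $\sigma'$ and $M$, the mean of $e_i$ is $\sum_x\mathbb P_M^{\pi'}(x_{t+1}=x)\Phi(x)$, which is at most $4\kappa^2$ by (6). Reachability now gives
$$\bar{\mathbb E}[Z_i^2|\mathcal F_{i-2}]\le16\kappa^2/\eta\qquad(i\ge3).$$

Separate the odd and even blocks by Cauchy–Schwarz, and integrate each product from its last factor backwards:
$$\bar{\mathbb E}\prod_iZ_i\le\Big(\bar{\mathbb E}\prod_{i\text{ odd}}Z_i^2\Big)^{1/2}\Big(\bar{\mathbb E}\prod_{i\text{ even}}Z_i^2\Big)^{1/2}\le(4\kappa)^m\eta^{-(m-2)/2}.$$
Together with (3)–(5), this proves (b). Reachability was used only for $i\ge3$. ∎

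### B.3 The hindsight phase

**Lemma B.2.** *Suppose $M_\star\in\mathcal M$ has rank $d$. The hindsight phase uses $O\big(AdH^4\iota\,\kappa^{-2}\log(2dH/\kappa)\big)$ episodes. With probability at least $1-\delta/2$, it returns $\hat M$ with $\operatorname{dist}(M_\star,\hat M)\le\kappa$.*

*Proof.* The episode count follows from the parameters. Let
$$b_h^M(x,a)=\operatorname{hel}^2\big(K^M_h(\cdot|x,a),K_h^{M_\star}(\cdot|x,a)\big)\in[0,2].$$

**Concentration.** Given the earlier episodes, the square root of the likelihood ratio of a new tuple in $\mathcal D_h$ has mean $1-\frac12\mathbb Eb_h^M\le\exp(-\frac12\mathbb Eb_h^M)$. Let $C_h(M)$ be the sum of these conditional means $\mathbb Eb_h^M$ over the tuples collected so far. Then $\exp\big(\frac12[\ell_h(M)-\ell_h(M_\star)+C_h(M)]\big)$ is a nonnegative supermartingale.

By Ville's inequality and a union bound, with probability at least $1-\delta/2$,
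$$\ell_h(M)-\ell_h(M_\star)+C_h(M)\le\beta$$
for all $M$ and $h$ at all times. On this event $M_\star$ is never removed, and every surviving model has $C_h(M)\le2\beta$. It remains to show that the loop condition fails before the round limit is exceeded.

**Each round exposes an error.** Suppose the condition holds in round $j$ with policy $\pi_j$. By the triangle inequality, some surviving $M$ has $\operatorname{hel}(\mathbb P_M^{\pi_j},\mathbb P_{M_\star}^{\pi_j})>\kappa/2$.

Consider the hybrid processes that use $M_\star$ through step $h$ and $M$ afterwards. Consecutive hybrids have squared Hellinger distance $\mathbb E^{\pi_j}_{M_\star}b_h^M$. Hence this quantity exceeds $\theta$ for some $h$. Charge round $j$ to that $h$.

Let $\mu_i$ be the true law of $x_{h-1}$ under $\pi_i$, and let $g_j=\max_ab_h^M(\cdot,a)$. Because $a_h$ is uniform in $\mathcal D_h$,
$$\langle\mu_j,g_j\rangle\ge\theta,\qquad\sum_{i<j}\langle\mu_i,g_j\rangle\le\frac{2A\beta}n\le\frac\theta2.\tag{7}$$

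**Few rounds are charged to each step.** Fix $h$ and number its charged rounds $1,\dots,J$. Their distributions $\mu_j$ span a space of dimension $d'\le d$. Choose a basis of maximum volume among them. Then $\langle\mu_i,g_j\rangle=v_i^\top z_j$, with $v_i\in[-1,1]^{d'}$ and $z_j\in[0,2]^{d'}$.

Set $\lambda=\theta^2/(16d)$ and $\Sigma_j=\lambda I+\sum_{i<j}v_iv_i^\top$. By (7),
$$z_j^\top\Sigma_jz_j\le4d\lambda+\theta^2/4=\theta^2/2.$$
Cauchy–Schwarz then gives $v_j^\top\Sigma_j^{-1}v_j\ge2$, so each charged round at least triples the determinant. The trace bound on the determinant yields
$$3^J\le(1+J/\lambda)^d.$$
If $u=J/d\ge1$, this gives $3^u\le(4d/\theta)^2(1+u)\le(4d/\theta)^22^u$. In all cases, $J\le5d\log(4d/\theta)$.

Summing over $h$, the loop condition holds at most $5dH\log(4d/\theta)$ times. When it fails, all of $\mathcal V$ lies within $\kappa$ of $M_\star$. ∎

### B.4 Final steps

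Condition on $\hat M$. By Lemma 4.1, the statistic $Gf_j^\pi(\tau)/\sigma_j(\tau)$ has mean $\langle\pi R,S_kP\rangle$. Its absolute value is at most $GA^{wk}$ and has mean at most $G$, so its second moment is at most $G^2A^{wk}$.

By Bernstein's inequality and a union bound,
$$N=O\big(G_k^2A^{wk}\log(4|\Pi|/\delta)/\epsilon^2\big)$$
episodes estimate all these means within $\epsilon/4$ with probability at least $1-\delta/2$. If also $\operatorname{bias}_k\le\epsilon/4$, the returned policy is within $\epsilon$ of the best in $\Pi$.

For Theorem 6.2, the bias bound is Lemma B.1(a). For Theorem 4.2 and the upper bound of Theorem 6.1, take
$$\kappa=\frac{\sqrt\eta}{8d^2H}\Big(\frac{\epsilon}{4\eta}\Big)^{1/(k+1)}.$$
Lemmas B.2 and B.1(b) give $\operatorname{bias}_k\le\epsilon/4$. Since $A\kappa^{-2}\le256\,d^4H^2L_k$, the number of hindsight episodes is as claimed. ∎

For the budget independent of $\epsilon$, set $\Lambda=(2ed^2H)^2A^w$ and $\kappa=\sqrt\eta\,\Lambda^{-1/\alpha}/(8d^2H)$. Then $\operatorname{bias}_k\le\Lambda^{-(k+1)/\alpha}$ for all $k$, and $\operatorname{bias}_H=0$ by (3). Take
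$$k=\min\big\{H,\ \max\{1,\lfloor\alpha\log_\Lambda(4/\epsilon)\rfloor\}\big\}.$$
This gives $\operatorname{bias}_k\le\epsilon/4$ and $G_k^2A^{wk}\le d^4\Lambda^k\le d^4\Lambda(4/\epsilon)^\alpha$.

## Appendix C: Proofs of the Lower Bounds

### C.1 Construction of the instance class

Let $m=k+1$ and $\zeta=(6\epsilon/\eta)^{1/m}$, so that $\zeta^m\le1/2$. The first state is a sign $s$ equal to $+1$, $-1$ or $0$ with probabilities $3\eta$, $\eta$ and $1-4\eta$. The state $0$ is absorbing. A nonzero sign passes through $m$ gates and is then copied until step $H$.

All observations are blank except $y_H\sim\operatorname{Ber}(1/2+s/4)$, where $s$ is the final sign. The return is $y_H$. Each gate has a secret among $n$ options.

- **Finite gate** (one step, $n=A$). The secret is an action $a^\star$. Under action $a$, the new sign has mean $\zeta s\,\mathbf 1\{a=a^\star\}$.
- **Low-rank gate** (two steps, $n=A^2$). The secret is a pair $(a^\star,b^\star)$. The first action $a$ leads to a state $(s',\xi)$. Here $\xi$ is uniform on $\{\pm1\}^A$, and $s'\in\{\pm1\}$ has conditional mean $\zeta s\,\xi_{b^\star}\mathbf 1\{a=a^\star\}$. The second action $b$ leads to the sign $s'\xi_b$.

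Both steps of the low-rank gate have rank at most three. The transitions of the first are spanned by the point mass at $0$, the uniform law on pairs, and the function $s'\xi_{b^\star}$. The second step has only three possible next states.

In either gate, the mean sign is multiplied by $\zeta$ if the secret option is selected, and by zero otherwise. Thus each of $+1,-1,0$ has probability at least $\eta$ between gates, under every policy. Inside the low-rank gate, the transition law from a nonzero sign is at most twice the uniform law, while a wrong first action reaches the pairs with $4\eta$ times the uniform law. So all instances are $\eta$-reachable.

Index the instances by their secrets $u\in[n]^m$. Since the observations before step $H$ are blank, the law of a policy's actions does not depend on $u$, and
$$v_u(\pi)=\tfrac12+3\epsilon\cdot\Pr(\pi\text{ selects }u).$$
An $\epsilon$-optimal policy selects $u$ with probability at least $2/3$. No policy does so for two values of $u$.

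### C.2 Information bound

Let $\mathbb P_u$ be the law of the learner's transcript on instance $u$. Let $\mathbb P_0$ be its law in the null model with $\zeta=0$. The learner runs at most $N+L$ episodes and requests at most $L$ latent paths, at any time. We apply the chain rule to $\operatorname{KL}(\mathbb P_0\|\mathbb P_u)$ and average over $u$.

**Observations.** An episode contributes nothing unless its actions select $u$. In that case it contributes $-\frac12\log(1-36\epsilon^2)\le19\epsilon^2$. Its average contribution is therefore at most $19\epsilon^2/n^m$.

**Requests.** Fix the actions of an episode. The two laws of $(x_{1:H},y_H)$ differ only through one coin of bias $\zeta$ at each gate whose first action is correct. These coins are flipped only when the sign is nonzero, which has probability $4\eta$. Since $1-\zeta^2\ge1-4^{-1/m}\ge3/(4m)$, each coin has divergence
$$-\tfrac12\log(1-\zeta^2)\le\frac{\zeta^2}{2(1-\zeta^2)}\le\frac{2m}3\zeta^2.$$

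Under the null model, each value of $y_H$ has probability $1/2$. The divergence of the latent path given either value is thus at most twice the joint divergence. Given an episode's actions and observations, its unrevealed path is independent of the rest of the transcript.

On average over $u$, the number of correct first actions is $m/A$. So a request contributes on average at most
$$2\cdot4\eta\cdot\frac{2m}3\zeta^2\cdot\frac mA\le\frac{216\,m^2}{L_k},$$
where we used $\zeta^2\le36(\epsilon/\eta)^{2/m}$.

**Conclusion.** Since $\epsilon^2/n^m\le1/L_k$,
$$\frac1{n^m}\sum_u\operatorname{KL}(\mathbb P_0\|\mathbb P_u)\le\frac{19\,\epsilon^2N}{n^m}+\frac{235\,m^2L}{L_k}.\tag{8}$$

Under $\mathbb P_0$, the output is $\epsilon$-optimal for a uniformly random $u$ with probability at most $n^{-m}\le1/2$. Success probability $3/4$ on every instance therefore requires an average total variation distance of at least $1/4$. By Pinsker's and Jensen's inequalities, the left side of (8) is then at least $1/8$. Hence
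$$L\ge\frac{L_k}{4000\,m^2}\qquad\text{or}\qquad N\ge\frac{n^m}{304\,\epsilon^2}.$$
This proves Theorem 5.1 and the lower bound of Theorem 6.1.

For the converse in Theorem 6.2, take $\eta=1/5$ and $L=0$. Use the null model as the simulator, and let $\Pi$ contain one action sequence for each $u$. The simulator's one-step error is $\zeta=(30\epsilon)^{1/m}\le\gamma$. ∎

### C.3 Dependence on the number of states and the horizon

Two more gates prove the remark on $G_k$ in Section 5.

- **Memory gate.** Let $q=\lfloor\log_2(d-1)\rfloor-1$. For $q$ steps, store the parity of each action in the state alongside the sign. These bits and the next action select an option, and the sign is then redrawn as in the finite gate. This uses at most $d$ states and $\log_2d$ steps, and $n=2^qA\ge\max\{A,d/2\}$.
- **Timing gate.** Let $\ell=\lfloor(H-1)/m\rfloor\ge2$, and call one action "wait". Within $\ell$ steps, the first other action and its time select an option. The sign is redrawn as in the finite gate and marked as used until the gate ends. If the policy always waits, the sign is redrawn without bias at the last step. This uses five states, and $n=\ell(A-1)\ge\max\{A,H/(2m)\}$.

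In both gates every state can be reached with probability at least $\eta$. For fixed actions, at most a $1/A$ fraction of the secrets produces a biased coin. Section C.2 therefore applies unchanged. The better of the two gates has $n\ge(AdH/(4m))^{1/3}$, which gives the stated bound. ∎
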